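\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CE}{\operatorname{CE}}

\title{\textbf{On the Calibration of Weighted Majority Votes: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vote shares of a crowd are often read as class probabilities, but this reading is rarely justified. Singer et al.\ (2026) showed that a weighted majority vote whose shares have distinct limits in the different classes is asymptotically calibrated if and only if the average confusion matrix of the annotators tends to the identity. Their proof uses three lemmas, finds the limit of the posterior distribution of the label, and treats the two implications separately. We give a short proof of the full theorem, for any number of classes and every $L^p$ calibration error, which does not need the limit of the posterior. Jensen's inequality, with one explicit test function, places the calibration error between two ordinary expectations. Both implications are then read off from the limits of these expectations. The same argument also gives the exact limit of the calibration error.
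\end{abstract}

\section{Introduction}

When several annotators, human or automatic, label the same item, the easiest way to express their uncertainty is to report the share of the votes that each class received. These shares are \emph{calibrated} if they match the frequencies of the true label: a class with $70\%$ of the votes should be the right one $70\%$ of the time.

\citet{singer} observed that Majority Vote is typically underconfident, and their main theorem gives a reason. A large crowd that responds differently to different classes has a vanishing calibration error exactly when its annotators are, on average, almost never wrong.

The obstacle in proving this is that the calibration error involves the posterior distribution of the label given the vote shares. The conditioning variable changes with the size of the crowd, and conditional expectations are not continuous in that variable. Most of the original proof is spent on this point. We show that it can be avoided.

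\paragraph{Contributions}
\begin{enumerate}
\item We prove the theorem of \citet{singer}, under the same hypotheses, from one two-sided inequality (Theorem~\ref{thm:main}). The only tools are the tower property, Jensen's inequality, and the fact that convergence in probability implies convergence in law.
\item With a few more lines, we recover their corollary on inaccurate votes (Corollary~\ref{cor:accuracy}) and compute the limit of the calibration error (Proposition~\ref{prop:limit}). The proof of the theorem depends on neither.
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Aggregation of labels and forecasts.}
Describing annotators by confusion matrices goes back to \citet{dawid}. The closest work to ours is \citet{singer}: the setting, Theorem~\ref{thm:main} and Corollary~\ref{cor:accuracy} are theirs, and we know of no other proof of the general theorem. In forecasting, \citet{ranjan} show that a nontrivial weighted average of distinct calibrated forecasts is uncalibrated. \citet{hanada} study the different problem of evaluating the calibration of a fixed classifier from noisy annotations.

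\paragraph{Calibration through test functions.}
We use calibration of the whole predicted distribution, as in \citet{vaicenavicius}. Detecting miscalibration by multiplying the residual by a continuous function of the prediction is the idea behind the weak calibration of \citet{kakade}. It was developed by \citet{widmann} for several classes, and by \citet{blasiok}. Bounding the calibration error by the norm of the residual is also standard; for $p=2$ this is the bound by the Brier score \citep[see][]{gruber}. Both halves of our inequality are therefore known. What we add is the observation that, with the right test function, they prove the theorem by themselves.

\paragraph{Continuity of the calibration error.}
\citet[Section~3]{chidambaram} show that the binary $L^1$ calibration error is lower semicontinuous, using Kud\=o's lower limit of $\sigma$-algebras. They combine this with an upper bound from Jensen's inequality to find its points of continuity. For two classes and $p=1$, Theorem~\ref{thm:main} and Proposition~\ref{prop:limit} can be deduced from their criterion. Our proof has the same two-sided form, with a test function in place of the limit of $\sigma$-algebras. It does not rely on any result cited in this section.

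\section{Problem setting: vote shares as probabilities}

\paragraph{Preliminaries.}
The true label $Y$ and the annotations $Y_1,Y_2,\ldots$ take values in $[K]:=\{1,\ldots,K\}$, with $K\geq2$. Every class has probability $\pi_k:=\Prob(Y=k)>0$, as is needed to condition on it and as in \citet{singer}. We write $\Delta_K$ for the probability simplex in $\mathbb R^K$, $e_1,\ldots,e_K$ for its vertices, and $Z:=e_Y$. Deterministic weights $\omega^{(R)}\in\Delta_R$ define the \emph{weighted majority vote}
\[
\Phi_R:=\sum_{r=1}^R\omega_r^{(R)}e_{Y_r}\in\Delta_K .
\]
The aggregated label $Y_R^\phi$ is the index of a largest coordinate of $\Phi_R$, with ties broken arbitrarily.

\paragraph{Calibration error.}
The vote is calibrated when $\E[Z\mid\Phi_R]=\Phi_R$ almost surely. Its miscalibration is measured by the size of the difference.

\begin{definition}
Let $G_R:=\E[Z\mid\Phi_R]-\Phi_R=\E[Z-\Phi_R\mid\Phi_R]$. For $1\leq p<\infty$, set
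\[
\CE_p(\Phi_R):=\big(\E\|G_R\|_p^p\big)^{1/p}.
\]
\end{definition}

\paragraph{Large crowds.}
The theorem concerns votes that stabilize within each class as $R\to\infty$.

\begin{definition}
A sequence $(\Phi_R)_{R\geq1}$ of weighted majority votes belongs to $\mathcal G$ if $\|\omega^{(R)}\|_2\to0$ and there are pairwise distinct deterministic points $A^{(1)},\ldots,A^{(K)}\in\Delta_K$ such that, for each $j$, $\Phi_R\to A^{(j)}$ in probability under $\Prob(\,\cdot\mid Y=j)$.
\end{definition}

Convergence in probability implies convergence in law. So, for every continuous function $F$ on $\Delta_K$, with real or vector values,
\begin{equation}\label{eq:law}
\E[F(\Phi_R)\mid Y=j]\longrightarrow F(A^{(j)})\qquad\text{for all }j\in[K].
\end{equation}
Indeed, if $\|F-F(A^{(j)})\|\leq\varepsilon$ on a neighborhood $U$ of $A^{(j)}$, the two sides differ by at most $\varepsilon+2\sup\|F\|\,\Prob(\Phi_R\notin U\mid Y=j)$, which tends to $\varepsilon$.

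\citet{singer} also assume that the annotations are independent given $Y$. We use neither this assumption nor the condition $\|\omega^{(R)}\|_2\to0$.

\section{Analysis of the Calibration of Weighted Votes}\label{sec:analysis}

This section states the results. Their complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Only an almost perfect crowd is calibrated.}
The following is Theorem~1 of \citet{singer}; $\delta_{k,j}$ is the Kronecker symbol.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Let $(\Phi_R)\in\mathcal G$ and $1\leq p<\infty$. The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\displaystyle\lim_{R\to\infty}\CE_p(\Phi_R)=0$;
\item[\textup{(ii)}] $\displaystyle\lim_{R\to\infty}\sum_{r=1}^R\omega_r^{(R)}\,\Prob(Y_r=j\mid Y=k)=\delta_{k,j}$ for all $k,j\in[K]$.
\end{enumerate}
\end{restatable}

Their Corollary~1 follows directly, with no concentration inequality.

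\begin{restatable}{corollary}{CorAccuracy}\label{cor:accuracy}
Let $(\Phi_R)\in\mathcal G$ and $1\leq p<\infty$. If $\limsup_R\Prob(Y_R^\phi\neq Y)>0$, then $\CE_p(\Phi_R)$ does not tend to $0$.
\end{restatable}

\paragraph{The calibration error has an explicit limit.}
Normalizing the test functions used for Theorem~\ref{thm:main} shows how much miscalibration remains when (ii) fails.

\begin{restatable}{proposition}{PropLimit}\label{prop:limit}
Let $(\Phi_R)\in\mathcal G$ and $1\leq p<\infty$. Then
\[
\lim_{R\to\infty}\CE_p(\Phi_R)^p=\sum_{k\in[K]}\pi_k\,\|e_k-A^{(k)}\|_p^p .
\]
In particular, $\lim_R\CE_1(\Phi_R)=2\lim_R\sum_{r=1}^R\omega_r^{(R)}\,\Prob(Y_r\neq Y)$.
\end{restatable}

\paragraph{Interpretation.}
For a calibrated vote, the residual $Z-\Phi_R$ has mean zero under any weighting of the items that depends only on their vote shares. In a large crowd, the shares of the items of class $j$ gather around $A^{(j)}$. A weight that vanishes at all these points except $A^{(k)}$ therefore retains only class $k$. On that class the residual is nearly the constant $e_k-A^{(k)}$, so this constant must be zero. Appendix~\ref{app:example} works through an example.

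\paragraph{Comparison with the original proof.}
For (i)$\Rightarrow$(ii), \citet{singer} first show that $Y$ is a function of $\lim_R\Phi_R$ (their Lemma~1). They then prove that $\Prob(Y=k\mid\Phi_R)$ converges, using separating balls, a bound on a classification error and an $L^2$ projection (their Lemma~2), and pass to the limit inside the calibration error. For (ii)$\Rightarrow$(i), they use a second projection argument, and move between $L^1$, $L^2$ and $L^p$ by bounded convergence (their Lemma~3). Of these steps, we keep only bounded convergence, in the form~\eqref{eq:law}. The conditioning on $\Phi_R$ is removed at fixed $R$, before any limit is taken, and one inequality serves for both implications and all $p$.

\section{Conclusion}

\paragraph{Contributions}
The characterization of asymptotically calibrated weighted votes follows from two applications of Jensen's inequality and one passage to the limit. The same method shows that the limiting $L^1$ calibration error is twice the limiting average error rate of the annotators.

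\paragraph{Limitations}
Like the original theorem, our results are asymptotic and concern the population calibration error, not its binned estimates. They require distinct limits $A^{(k)}$, and Appendix~\ref{app:example} shows that the theorem is false without this hypothesis. Models in which the limit remains random within a class, for instance because items vary in difficulty, are outside $\mathcal G$.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\ThmMain*

\begin{proof}
The sum in (ii) is the $j$-th coordinate of $\E[\Phi_R\mid Y=k]$, and this vector tends to $A^{(k)}$ by~\eqref{eq:law}. So (ii) says exactly that $A^{(k)}=e_k$ for every $k$.

Fix $k$ and define the continuous function
\[
w_k:\Delta_K\to[0,1],\qquad w_k(q):=\min_{j\neq k}\|q-A^{(j)}\|_\infty .
\]
It vanishes at $A^{(j)}$ for $j\neq k$, and $w_k(A^{(k)})>0$ because the limits are distinct. By the tower property, $\E[w_k(\Phi_R)(Z-\Phi_R)]=\E[w_k(\Phi_R)G_R]$. Hence
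\begin{equation}\label{eq:sandwich}
\big\|\E[w_k(\Phi_R)(Z-\Phi_R)]\big\|_p^p
\;\leq\;\E\|G_R\|_p^p
\;\leq\;\E\|Z-\Phi_R\|_p^p ,
\end{equation}
by Jensen's inequality and $0\leq w_k\leq1$ on the left, and by Jensen's inequality given $\Phi_R$ on the right. Split the two outer expectations over the events $\{Y=j\}$, on which $Z=e_j$, and apply~\eqref{eq:law}. On the left only the term $j=k$ survives, so
\begin{equation}\label{eq:limits}
\begin{aligned}
\big(\pi_k\,w_k(A^{(k)})\big)^p\,\|e_k-A^{(k)}\|_p^p
&\leq\liminf_{R\to\infty}\CE_p(\Phi_R)^p\\
&\leq\limsup_{R\to\infty}\CE_p(\Phi_R)^p
\leq\sum_{j\in[K]}\pi_j\,\|e_j-A^{(j)}\|_p^p .
\end{aligned}
\end{equation}
If (i) holds, the lower bound forces $A^{(k)}=e_k$ for every $k$, which is (ii). If (ii) holds, the upper bound is $0$, which gives (i).
\end{proof}

\CorAccuracy*

\begin{proof}
Suppose that $\CE_p(\Phi_R)\to0$. Then $A^{(k)}=e_k$ for every $k$, so given $Y=k$ the coordinate $\Phi_{R,k}$ tends to $1$ in probability. A class with more than half of the weight wins the vote. Therefore
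\[
\Prob(Y_R^\phi\neq Y)\leq\sum_{k\in[K]}\pi_k\,\Prob\big(\Phi_{R,k}\leq\tfrac12\mid Y=k\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\PropLimit*

\begin{proof}
The upper bound is in~\eqref{eq:limits}. For the lower bound, note that $\sum_jw_j>0$ on $\Delta_K$: at $A^{(k)}$ the $k$-th term is positive, and away from these $K$ points every term is. The functions $u_k:=w_k/\sum_jw_j$ are thus continuous and nonnegative, sum to $1$, and satisfy $u_k(A^{(j)})=\delta_{k,j}$. By~\eqref{eq:law} and the tower property,
\begin{align*}
m_{k,R}&:=\E[u_k(\Phi_R)]\longrightarrow\pi_k,\\
v_{k,R}&:=\E[u_k(\Phi_R)G_R]=\E[u_k(\Phi_R)(Z-\Phi_R)]\longrightarrow\pi_k\,(e_k-A^{(k)}).
\end{align*}
For large $R$ every $m_{k,R}$ is positive. Jensen's inequality under the probability with density $u_k(\Phi_R)/m_{k,R}$ then gives
\[
\CE_p(\Phi_R)^p=\sum_k\E\big[u_k(\Phi_R)\|G_R\|_p^p\big]
\geq\sum_k m_{k,R}\Big\|\frac{v_{k,R}}{m_{k,R}}\Big\|_p^p
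\longrightarrow\sum_k\pi_k\,\|e_k-A^{(k)}\|_p^p .
\]
This proves the formula, whose right-hand side is also $\lim_R\E\|Z-\Phi_R\|_p^p$ by~\eqref{eq:law}. The last claim follows from
\[
\|Z-\Phi_R\|_1=2(1-\Phi_{R,Y})=2\sum_{r=1}^R\omega_r^{(R)}\,\mathbb I\{Y_r\neq Y\}.\qedhere
\]
\end{proof}

\subsection{A worked example with two classes}\label{app:example}

Take $K=2$, $\pi_1=\pi_2=\frac12$ and $\omega_r^{(R)}=1/R$. Given $Y$, let the annotators be independent and each correct with probability $a$. The law of large numbers gives $A^{(1)}=(a,1-a)$ and $A^{(2)}=(1-a,a)$, so the vote belongs to $\mathcal G$ exactly when $a\neq\frac12$.

\paragraph{An accurate crowd.}
Let $a=0.8$ and $p=1$. The test function for the first class is $w_1(q)=|q_1-0.2|$. The lower bound in~\eqref{eq:limits} is $0.5\times0.6\times0.4=0.12$, which already rules out asymptotic calibration. The upper bound is $0.4$, and by Proposition~\ref{prop:limit} this is the limit. The aggregated label is correct with probability tending to $1$, while the reported confidence tends to $0.8$.

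\paragraph{An adversarial crowd.}
Let $a<\frac12$. Proposition~\ref{prop:limit} gives $\CE_1(\Phi_R)\to2(1-a)$, and now $\Prob(Y_R^\phi\neq Y)\to1$. The proof of Lemma~2 in \citet{singer} asserts that this probability tends to $0$, so it needs a small repair in such cases: $Y_R^\phi$ should be replaced there by the index of the point $A^{(k)}$ nearest to $\Phi_R$. Our proof of Theorem~\ref{thm:main} involves no decision rule and covers this case as it stands.

\paragraph{An uninformative crowd.}
Let $a=\frac12$. The votes are independent of $Y$, so $\E[Z\mid\Phi_R]=(\frac12,\frac12)$. This is also the limit of $\Phi_R$, so (i) holds by bounded convergence. Yet every sum in (ii) equals $\frac12$. The hypothesis that the limits are distinct therefore cannot be dropped.

\end{document}
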